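# Sampling Slower than Switching: Data-Rate Limits for Generic Switched Linear Systems with Small Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a switched linear system must be sampled, and how finely it must be quantized, when its dwell time $\tau$ is small. The controller knows the plant matrices, receives one symbol from a fixed alphabet at each sampling time, and may shape the input freely between samples. If the modes are jointly controllable, which is a generic property, then a single sampling period suffices for every $\tau>0$. Under an additional nondegeneracy condition, and apart from a borderline case, we determine the smallest stabilizing alphabet for each sampling period as $\tau\to0$. Either none exists, or its size has exact order $\tau^{-k}$, where the integer $k$ is given by a min-max problem. If arbitrary switching forces such a plant to grow exponentially, then the minimum bit rate over all sampling periods has exact order $\log(1/\tau)$. Earlier schemes use a rate of order at least $1/\tau$. For these plants the improvement requires large pulses. A fixed sampling period fails for small $\tau$ if the hold is of zero order, or if $\tau$ is only an average dwell time with chatter bound two.

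## 1. Introduction

A controller that operates over a digital network sees the plant only at sampling times and only through finitely many bits. For a time-invariant linear plant, the data-rate theorem states exactly how many bits stabilization requires [1]. The minimum rate is also known for switched linear plants whose mode is always available to the controller [2].

The problem is harder when the mode is sampled as well, because the controller may act on a mode that is no longer active. Liberzon [3] gave the first encoding strategy for this setting, and it was extended to output feedback in [4] and to disturbances in [5]. Wakaiki and Yamamoto [6] treated static quantizers by bounding the total time of mode mismatch. All these works allow at most one switch per sampling interval. Corollary 4.4 of [6] gives a reason: once the dwell time falls to the sampling period, the sampled mode can be wrong almost all the time.

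Berger and Jungers [7] showed by an example that arbitrary switching may defeat every finite data rate. For plants that mode-dependent feedback can stabilize, they also constructed a finite-rate scheme for any positive average dwell time. Its sampling period still shrinks in proportion to the time $\tau$ between switches, so its rate grows at least like $1/\tau$. They left the improvement of this rate open.

We show that sampling need not keep pace with switching, and we determine the price of slow sampling. As in [7], the input between samples may be any integrable function. As in [3], [6], the alphabet is the same at every sampling time. The results are as follows.

1. If the modes are jointly controllable, every sampling period $T$ with $T\max_p\|A_p\|<\ln2$ permits stabilization with a finite alphabet for every dwell time $\tau>0$ (Theorem 3.1).
2. Let the plant be nondegenerate with controllable modes, and fix $T$. Outside a borderline case, either stabilization is impossible for small $\tau$, or the smallest alphabet has exact order $\tau^{-k}$. We characterize both cases and the integer $k$ (Theorem 4.1).
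3. Let the plant be nondegenerate and jointly controllable, and suppose that arbitrary switching forces exponential growth. Then the minimum bit rate has exact order $\log(1/\tau)$. Outside a borderline case we also obtain its leading constant (Theorem 5.1).

For the numerical example of [6], the dwell time certified there is 76 sampling periods, with a zero-order hold. With the same sampling period and a shaped input, every positive dwell time is admissible, and the smallest alphabet has exact order $\tau^{-2}$.

The controller applies a short pulse just *before* a sampling time. The pulse contracts the state whichever mode is active, provided that no switch occurs during it. If a switch does occur, then the mode cannot change again just *after* the sampling time, and the controller uses that interval to remove the state. The lower bounds show that no other strategy does better in order of magnitude.

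Some ingredients are known. Shaped holds for the simultaneous control of several time-invariant plants go back to Kabamba [8], and the polynomial cost of fast steering was studied by Seidman [9]. Min-max value functions that are norms appear for discrete-time switched systems in [10], [11], and the use of irreducibility to obtain such norms follows Barabanov [12]. Della Rossa and Tanwani [13] showed that dwell time and average dwell time with chatter bound two can differ for the stability of autonomous systems. Our contributions are the use of a pulse to force a switch next to a sampling time, and the matching lower bounds.

Section 2 describes the closed-loop system. Section 3 constructs the controller, and Section 4 proves the lower bound. In Section 5 we minimize the bit rate over the sampling period. Section 6 gives examples, and Section 7 concludes.

**Notation.** We write $\mathbb Z_+$ for the non-negative integers, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For a seminorm $V$ on $\mathbb R^n$, let $|V|:=\max_{\|x\|=1}V(x)$. The matrix $\operatorname{col}(X_p)$ is obtained by stacking the matrices $X_p$. The positive constants $c$ and $C$ may change from line to line, but never depend on $\tau$, the state, or the input. We write $f=\Theta(g)$ if $cg\le f\le Cg$ for all small $\tau$.

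## 2. Sampled-data Switched Systems with Fast Switching

### 2.1 Switched systems

The plant is
$$\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$
The switching signal $\sigma$ takes values in $\mathcal P=\{1,\dots,N\}$, where $N\ge2$. It is right-continuous and has finitely many switches in each bounded interval. It has *dwell time* $\tau$ if any two switches are at least $\tau$ apart. The first switch may occur at any positive time.

Let $\phi(t;x,u,\sigma)$ be the solution of (1) with initial state $x$, and let $\Phi_\sigma(t,s)$ be the state-transition matrix. We identify a mode $p$ with the constant signal $p$, and set $\Lambda:=\max_p\|A_p\|$.

The first assumption is used only for upper bounds, and the second only for lower bounds.

**Assumption 2.1.** Each pair $(A_p,B_p)$ is controllable.

**Assumption 2.2 (nondegeneracy).**

- (a) The matrices $A_p$ have no common invariant subspace in $\mathbb C^n$ other than $\{0\}$ and $\mathbb C^n$.
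- (b) If $B_1u=\dots=B_Nu$, then $u=0$.
- (c) If $s\in\mathbb C$, $x\in\mathbb C^n$, and $u\in\mathbb C^m$ satisfy $A_px+B_pu=sx$ for all $p$, then $x=0$.

We call the modes *jointly controllable* if $(\operatorname{diag}(A_p),\operatorname{col}(B_p))$ is controllable. This implies Assumption 2.1. By the Hautus test, it follows from Assumption 2.1 when the spectra of the $A_p$ are pairwise disjoint, so it holds generically. Assumption 2.2 is generic whenever $m<(N-1)n$; see Appendix A.3.

### 2.2 Coder and controller

Let $T>0$ be the sampling period. At time $jT$, $j\in\mathbb Z_+$, the coder sends a symbol $s_j$ from a fixed alphabet of size $M$. The symbol may be any function of the restrictions of $x$ and $\sigma$ to $[0,jT]$. On $[jT,(j+1)T)$, the controller applies an integrable input determined by $s_0,\dots,s_j$. In the *unquantized* case, $s_j$ is the whole history of $(x,\sigma)$ on $[0,jT]$.

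A coder-controller *stabilizes* a class of switching signals if there are $K,a,\beta>0$ such that
$$\|x(t)\|\le K\|x(0)\|^a e^{-\beta t}\qquad(t\ge0) \tag{2}$$
for every signal in the class and every $\|x(0)\|\le1$. Our lower bounds produce unbounded trajectories, so they also apply to weaker notions of stability.

Let $M(\tau,T)$ be the smallest alphabet size that permits stabilization of all signals with dwell time $\tau$. We set $M(\tau,T)=\infty$ if there is none. The minimum bit rate is
$$R(\tau):=\inf_{T>0}\frac{\log_2M(\tau,T)}{T}.$$

### 2.3 Growth factors

For $k\in\mathbb Z_+$, set
$$G_p^k:=\begin{bmatrix}B_p&A_pB_p&\cdots&A_p^kB_p\end{bmatrix}.$$
For a seminorm $V$, define
$$(\mathcal B_kV)(x):=\inf_{u,w}\ \sup_{\sigma,p}\ V\big(\phi(T;x,u,\sigma)+G_p^kw\big). \tag{3}$$
Here $u\in L^1[0,T]$, $w\in\mathbb R^{(k+1)m}$, $p\in\mathcal P$, and $\sigma$ is *arbitrary*. Thus (3) describes one sampling interval without a dwell time, followed by a jump whose mode is also chosen in the worst way.

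By linearity, $\mathcal B_kV$ is a seminorm. The map $\mathcal B_k$ is monotone and positively homogeneous, and $|\mathcal B_kV|\le e^{\Lambda T}|V|$.

**Definition 2.3.** The *growth factor of order $k$* is
$$\rho_k(T):=\inf\{\rho>0:\ \mathcal B_kV\le\rho V\text{ for some norm }V\}.$$

Set $\nu:=Nn-1$. By the Cayley-Hamilton theorem for $\operatorname{diag}(A_p)$, the range of $\operatorname{col}(G_p^k)$ is the same for all $k\ge\nu$. Hence
$$\rho_0(T)\ge\rho_1(T)\ge\dots\ge\rho_\nu(T)=\rho_{\nu+1}(T)=\cdots.$$

**Remark 2.4.**

**(1)** If a nonzero seminorm $W$ satisfies $\mathcal B_kW\ge\gamma W$, then $\rho_k(T)\ge\gamma$. Indeed, if $\mathcal B_kV\le\rho V$ for a norm $V$, then $W\le CV$ gives $\gamma^jW\le C\rho^jV$ for all $j$.

**(2)** If the modes are jointly controllable, we may take $u=0$ and choose $w$ with $G_p^\nu w=-x$ for all $p$. The estimate $\|\Phi_\sigma(T,0)-I\|\le e^{\Lambda T}-1$ of [6, Proposition 3.2] then gives
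$$\rho_\nu(T)\le e^{\Lambda T}-1. \tag{4}$$

**(3)** Replacing every $A_p$ by $A_p-\alpha I$ multiplies $\rho_k(T)$ by $e^{-\alpha T}$. To see this, rescale $x(t)$ and $u(t)$ by $e^{\alpha t}$, and note that the range of $\operatorname{col}(G_p^k)$ is unchanged. For given $T$, the borderline case in which some $\rho_k(T)$ equals one therefore occurs for at most $Nn$ values of $\alpha$.

## 3. Stabilization with a Fixed Sampling Period

This section proves the following upper bound.

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that $\rho_k(T)<1$. Then*
$$M(\tau,T)\le C\tau^{-k}\qquad(0<\tau\le1).$$
*The coder needs only the samples $(x(jT),\sigma(jT))$, and the input can be taken piecewise constant.*

*In particular, if the modes are jointly controllable and $\Lambda T<\ln2$, then $M(\tau,T)<\infty$ for every $\tau>0$.*

The last statement follows from the first and (4). Since $M(\tau,T)$ is non-increasing in $\tau$, it suffices to consider small $\tau$.

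### 3.1 Pulses before sampling times

Choose a norm $V$ and numbers $0<\theta_0<\theta<1$ such that $\mathcal B_kV<\theta_0$ on the unit ball of $V$. Let $\Gamma$ bound the $V$-induced norms of all matrices $\Phi_\sigma(T,0)$, and set $\varepsilon:=(\theta-\theta_0)/(2\Gamma)$. In this section, distances are measured by $V$.

Let $Z$ be a finite $\varepsilon$-net of the unit ball, contained in that ball, with $0\in Z$. For each $z\in Z$, there are $\bar u_z$ and $w_z=(w_{z,0},\dots,w_{z,k})$ such that
$$\sup_{\sigma,p}V\big(\phi(T;z,\bar u_z,\sigma)+G_p^kw_z\big)<\theta_0. \tag{5}$$
Step functions are dense in $L^1$, so we may take $\bar u_z$ to be one. For $z=0$ we take $\bar u_z=0$ and $w_z=0$. None of these objects depends on $\tau$.

Fix step functions $\psi_0,\dots,\psi_k$, vanishing outside $[0,1]$, such that
$$\int_0^1\psi_i(s)\frac{s^j}{j!}\,ds=\begin{cases}1&(i=j)\\0&(i\ne j)\end{cases}\qquad(0\le i,j\le k).$$
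With $\delta:=\tau/2$, define the pulse $v_z$ and the input $u_z$ on $[0,T]$ by
$$v_z(T-s):=\sum_{i=0}^k\delta^{-i-1}\psi_i(s/\delta)\,w_{z,i},\qquad u_z:=\bar u_z+v_z.$$
Then $\|v_z\|_{L^1}\le C\tau^{-k}$.

The next lemma shows that only a switch during the pulse can prevent contraction, and that the resulting state can be described with few symbols.

**Lemma 3.2.** *For every sufficiently small $\tau$, there is a set $Y$ of at most $C\tau^{-k}$ points with the following property. Let $z\in Z$ and $V(x-z)\le\varepsilon$, let $\sigma$ have dwell time $\tau$, and set $x^+:=\phi(T;x,u_z,\sigma)$.*

- *(a) If $\sigma$ has no switch in $(T-\delta,T]$, then $V(x^+)\le\theta$.*
- *(b) In every case, $V(x^+-y)\le\varepsilon$ for some $y\in Y$.*

*Proof.* By linearity,
$$x^+=\phi(T;x,\bar u_z,\sigma)+\phi(T;0,v_z,\sigma). \tag{6}$$
If the mode equals $p$ throughout the pulse, expanding the exponential shows that the last term is
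$$\int_0^\delta e^{A_ps}B_pv_z(T-s)\,ds=G_p^kw_z+O(\delta).$$
By (5), $V(x^+)\le\theta_0+\Gamma\varepsilon+C\delta$, which is at most $\theta$ for small $\tau$. This proves (a).

The first term of (6) is bounded independently of $\tau$ and $\sigma$. At most one switch occurs during the pulse. Hence the second term equals
$$g(t):=e^{A_q(T-t)}\phi(t;0,v_z,p)+\int_t^Te^{A_q(T-s)}B_qv_z(s)\,ds$$
for some $p,q\in\mathcal P$ and $t\in[T-\delta,T]$. Almost everywhere,
$$\dot g(t)=e^{A_q(T-t)}\big[(A_p-A_q)\phi(t;0,v_z,p)+(B_p-B_q)v_z(t)\big].$$
The curve $g$ therefore has length at most $C\|v_z\|_{L^1}\le C\tau^{-k}$.

There is one such curve for each triple $(z,p,q)$, and $x^+$ lies within a bounded distance of their union. This neighborhood can be covered by $C\tau^{-k}$ balls of radius $\varepsilon$. Their centers form $Y$. ∎

### 3.2 Recovery after sampling times

By Assumption 2.1, for each $y\in\mathbb R^n$ and $q\in\mathcal P$ there is a step function $u_{y,q}$, supported in $[0,\delta]$, that steers $y$ to $0$ at time $\delta$ in mode $q$. We choose it to depend linearly on $y$.

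Suppose that a switch occurred less than $\delta$ before a sampling time, which we relabel as $0$. Since $\tau=2\delta$, the sampled mode $q$ remains active on $[0,\delta]$. Whatever happens afterwards, we have
$$\phi(T;x,u_{y,q},\sigma)=\Phi_\sigma(T,0)(x-y). \tag{7}$$

*Proof of Theorem 3.1.* The alphabet is the disjoint union of $Z$ and $Y\times\mathcal P$, so its size is at most $C\tau^{-k}$. The coder and the controller share a scale $r$, initially $r_0:=|V|$. They operate in rounds, each starting at a sampling time with $V(x)\le r$.

1. The coder sends $z\in Z$ with $V(x/r-z)\le\varepsilon$, choosing $z=0$ whenever possible. The controller applies $ru_z$.
2. If $V(x)\le\theta r$ at the next sampling time, a new round starts there with scale $\theta r$.
3. Otherwise, Lemma 3.2(a) shows that a switch has occurred during the pulse. The coder sends the sampled mode $q$ and a point $y\in Y$ with $V(x/r-y)\le\varepsilon$. The controller applies $ru_{y,q}$. By (7), one period later we have $V(x)\le\Gamma\varepsilon r\le\theta r$, and a new round starts with scale $\theta r$.

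The controller distinguishes steps 2 and 3 by the type of symbol it receives. Each round lasts at most $2T$, and during it $\|x\|$ is bounded by a $\tau$-dependent multiple of $r$. Hence $\|x(t)\|\le K_1e^{-\beta_1t}$ for some $K_1,\beta_1>0$.

The input vanishes until the first sampling time $jT$ with $V(x(jT))>\varepsilon\theta^jr_0$. Set $\beta_2:=\Lambda+T^{-1}\ln(1/\theta)$. Before that time, $\|x(t)\|\le e^{\Lambda t}\|x(0)\|$. From that time on, $e^{\beta_2t}\|x(0)\|>\varepsilon$ and $\|x(t)\|\le K_1$. Thus $\|x(t)\|\le K_2e^{\beta_2t}\|x(0)\|$ for some $K_2$ and all $t$. A weighted geometric mean of the two bounds gives (2). ∎

**Remark 3.3.**

**(1)** The construction also gives ultimate boundedness with a static finite-level quantizer, the objective in [6], if one extra bit reports whether a switch occurred in $(jT-\delta,jT]$. Use the scales $r_i=\theta^ir_0$ for $0\le i\le I$. If the bit is zero, apply step 1 with the smallest $r_i\ge V(x)$. If it is one, send the mode $q$ and a nearest point $y$ of $\bigcup_ir_i(Y\cup Z)$, and apply $u_{y,q}$.

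By Lemma 3.2 and (7), a sample with $V(x)\le r_i$ is followed within two periods by one with $V(x)\le\theta r_i$. In between, $\|x\|\le Kr_i$, where $K$ depends on $\tau$ but not on $I$. The ultimate bound $Kr_I$ can therefore be made arbitrarily small.

**(2)** Controllability of each mode alone is not enough. For $\dot x=x\pm u$ and $T>\tau$, the switching signal can select the unfavorable sign just after each sample.

## 4. Lower Bound on the Number of Symbols

We now show that the exponent in Theorem 3.1 cannot be improved.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $T>0$.*

- *(a) If $\rho_0(T)<1$, then $M(\tau,T)$ is bounded as $\tau\to0$.*
- *(b) If $\rho_k(T)<1<\rho_{k-1}(T)$ for some $1\le k\le\nu$, then $M(\tau,T)=\Theta(\tau^{-k})$.*
- *(c) If $\rho_\nu(T)>1$, then for all small $\tau$ no coder-controller stabilizes the signals with dwell time $\tau$, even in the unquantized case.*

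These cases are exhaustive unless some $\rho_k(T)$ equals one.

For use in Section 5, we keep the estimates uniform in the sampling period. Throughout this section, Assumption 2.2 holds and $0<T\le\bar T$. Constants depend only on the plant and $\bar T$.

### 4.1 An expanding norm

Given a state $x$, an input $u$, and a mode $p_0$, define
$$x_p(t):=\phi(t;x,u,p),\qquad U(t):=\int_0^tu(s)\,ds,$$
$$E(t):=\max_{q\in\mathcal P}\max_{0\le s\le t}\|x_q(s)-x_{p_0}(s)\|.$$

The following two lemmas are proved in Appendices A.1 and A.2. The first says that no input can hide the difference between the modes. The second says that switching can turn this difference toward any direction.

**Lemma 4.2.** *For $0<t\le\bar T$,*
$$\|U(t)\|+\max_p\|x_p(t)\|\le C\big(\|x\|+E(t)\big),\qquad E(t)\ge ct^n\|x\|.$$

**Lemma 4.3.** *There is $d_0\in\mathbb Z_+$ such that, for each $0<t\le\bar T$, some finite set $\Sigma_t$ of switching signals satisfies*
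$$\max_{\sigma\in\Sigma_t}|\xi^\top\Phi_\sigma(t,0)y|\ge ct^{d_0}\|\xi\|\|y\|\qquad(\xi,y\in\mathbb R^n).$$

Set $d:=n+d_0$.

**Lemma 4.4.** *If $0<\gamma<\rho_k(T)$, there is a norm $V$ such that*
$$\mathcal B_kV\ge\gamma V,\qquad\|x\|\le V(x)\le\kappa\|x\|,\qquad\text{where }\kappa:=CT^{-d}.$$

*Proof.* Let $W$ be a norm. By the Hahn-Banach theorem, there is $\xi$ with $\|\xi\|\ge|W|$ and $|\xi^\top y|\le W(y)$ for all $y$.

Fix $x$ and $u$. By Lemma 4.2, two constant modes give states at distance at least $cT^n\|x\|$ at some time $t\le T/2$. Continue both with a common signal that is constant until $T/2$ and is then chosen by Lemma 4.3. The two final states differ by a vector $y$ with $W(y)\ge cT^d|W|\|x\|$. Adding the same jump to both does not change their difference. Therefore
$$cT^d|W|\|x\|\le(\mathcal B_kW)(x)\le e^{\Lambda\bar T}|W|\|x\|.$$
It follows that $V_0:=\|\cdot\|$ and $V_{j+1}:=\mathcal B_kV_j$ are norms satisfying
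$$V_j(x)\ge\kappa^{-1}|V_j|\|x\|. \tag{8}$$

We claim that $|V_j|\ge\rho_k(T)^j$ for $j\ge1$. Put $s:=|V_j|^{1/j}$, and let $W$ be the largest seminorm below all $s^{-i}V_i$ with $0\le i<j$. It is a norm. By monotonicity, $s^{-1}\mathcal B_kW\le s^{-i}V_i$ for $1\le i\le j$. Since $s^{-j}V_j\le V_0$, this also holds for $i=0$. Hence $\mathcal B_kW\le sW$, which proves the claim.

By the claim and (8), $\gamma^{-j}V_j\ge V_0$ for some large $j$. The norm $V:=\max_{0\le i<j}\gamma^{-i}V_i$ then satisfies
$$\mathcal B_kV\ge\gamma\max_{1\le i\le j}\gamma^{-i}V_i\ge\gamma V.$$
It inherits (8), so a multiple of $V$ has the required bounds. ∎

### 4.2 Reduction to arbitrary switching

Let $\tau\le T/3$ and $T':=T-\tau$. Fix $x$, $u$, and the sampled mode $p_0$. Let $\mathcal F$ consist of the signals on $[0,T]$ that have $\sigma(0)=p_0$, dwell time $\tau$, and no switch in $(T',T]$. After such a signal, a new switch is allowed immediately after time $T$. Define
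$$\mathcal O:=\text{the closure of }\{\phi(T;x,u,\sigma):\sigma\in\mathcal F\},\qquad S:=\|x\|+\max_{y\in\mathcal O}\|y\|.$$

A single switch from $p_0$ to $q$ at time $t$ gives the final state
$$y_q(t)=x_q(T)+e^{A_q(T-t)}\big(x_{p_0}(t)-x_q(t)\big). \tag{9}$$
This is continuous in $t$ and belongs to $\mathcal O$ for $0\le t\le T'$. We measure the effect of a later switch by
$$H:=\max_{q\in\mathcal P}\max_{T'\le t\le T}\|y_q(t)-y_q(T')\|.$$

The next lemma is the main estimate. It assumes no bound on the size or the oscillation of $u$.

**Lemma 4.5.** *Let $0\le k\le\nu$. There are $\tilde u$ and $w$ such that, for every switching signal $\sigma$ and every mode $p$,*
$$\operatorname{dist}\big(\phi(T;x,\tilde u,\sigma)+G_p^kw,\ \operatorname{conv}\mathcal O\big)\le C\big(\tau S+\tau^{k+1}H\big). \tag{10}$$
*For $k=\nu$, the term containing $H$ can be omitted.*

*Proof. Step 1: bounds on the trajectories.* By (9), $E(T')\le CS$ and $E(T)\le C(S+H)$. Lemma 4.2 gives
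$$\|U(t)\|+\max_p\|x_p(t)\|\le CS\quad(t\le T'),\qquad\|U(t)\|\le C(S+H)\quad(t\le T). \tag{11}$$

Let $\sigma\in\mathcal F$, $t\le T'$, and $q=\sigma(t)$. Freezing $\sigma$ at time $t$ produces another signal in $\mathcal F$, whose final state is
$$x_q(T)+e^{A_q(T-t)}\big(\phi(t;x,u,\sigma)-x_q(t)\big).$$
Together with (11), this shows that $\|\phi(t;x,u,\sigma)\|\le CS$. Integrating (1) and using (11) again, we obtain
$$\Big\|\int_0^{T'}(B_{\sigma(t)}-B_{p_0})u(t)\,dt\Big\|\le CS\qquad(\sigma\in\mathcal F). \tag{12}$$

*Step 2: oscillation of the input.* Since $T'\ge2\tau$, we can divide $[0,T']$ into slots $I_0,\dots,I_{l-1}$ of equal length $h\in(\tau,2\tau]$. Let $\omega_i$ be the diameter of $U(I_i)$. We claim that
$$\sum_i\omega_i\le CS. \tag{13}$$

Fix $q\ne p_0$, and let $g$ be one coordinate of $(B_q-B_{p_0})U$. Consider signals that alternate between $p_0$ and $q$, with one switch $t_r$ in the interior of each even-numbered slot and no others. They belong to $\mathcal F$. Up to a term independent of the $t_r$, the corresponding coordinate of the integral in (12) is an alternating sum of the values $g(t_r)$.

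The times $t_r$ can be chosen independently. Comparing the supremum and the infimum of the alternating sum shows that the oscillations of $g$ over the even slots add up to at most $CS$. The same holds for the odd slots. Since $\operatorname{col}(B_q-B_{p_0})$ is injective by Assumption 2.2(b), (13) follows.

*Step 3: averaging.* Set $\Delta_i:=\int_{I_i}u$, so that $\|\Delta_i\|\le\omega_i$. Define $\tilde u:=\Delta_i/h$ on $I_i$, and $\tilde u:=0$ on $(T',T]$.

Let $\sigma$ and $p$ be arbitrary. Denote by $\pi_{iq}$ the fraction of $I_i$ that $\sigma$ spends in mode $q$, and put
$$\bar A_i:=\sum_q\pi_{iq}A_q,\qquad\bar B_i:=\sum_q\pi_{iq}B_q.$$
Consider a random signal that equals $p$ on $[T',T]$ and is constant on each slot. Its value on $I_i$ is $q$ with probability $\pi_{iq}$, independently over $i$.

Under the original input $u$, every realization has its final state in $\mathcal O$. Indeed, if its first value is not $p_0$, we can replace that value by $p_0$ on an arbitrarily short initial interval. Since $h>\tau$, the modified signal belongs to $\mathcal F$.

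Let $m_i$ be the mean state at time $ih$ under this random signal and the input $u$. Let $\tilde x_i:=\phi(ih;x,\tilde u,\sigma)$. Integration by parts gives
$$\int_{I_i}e^{A_q((i+1)h-s)}B_qu(s)\,ds=B_q\Delta_i+O(h\omega_i).$$
Using independence for $m_i$, and expanding $\Phi_\sigma$ for $\tilde x_i$, we find
$$m_{i+1}=(I+h\bar A_i)m_i+\bar B_i\Delta_i+O(h^2\|m_i\|+h\omega_i),$$
$$\tilde x_{i+1}=(I+h\bar A_i)\tilde x_i+\bar B_i\Delta_i+O(h^2\|\tilde x_i\|+h\omega_i).$$
Both sequences start at $x$. By (13) and the discrete Gronwall inequality, both are $O(S)$. A second application, to their difference, gives
$$\|m_l-\tilde x_l\|\le C\tau S. \tag{14}$$

*Step 4: the last interval.* The mean final state belongs to $\operatorname{conv}\mathcal O$ and equals
$$e^{A_p\tau}m_l+\sum_{j\ge0}A_p^jB_pw_j,\qquad w_j:=\int_{T'}^T\frac{(T-s)^j}{j!}u(s)\,ds. \tag{15}$$
The vectors $w_j$ do not depend on $\sigma$ or $p$. By (14), the first term of (15) differs from $\phi(T;x,\tilde u,\sigma)$ by $O(\tau S)$. For $j\ge1$, integration by parts and (11) give
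$$\|w_j\|=\Big\|\int_{T'}^T\frac{(T-s)^{j-1}}{(j-1)!}\big(U(s)-U(T')\big)\,ds\Big\|\le C(S+H)\frac{\tau^j}{j!}.$$
Taking $w:=(w_0,\dots,w_k)$ proves (10).

For $k=\nu$, the series in (15), stacked over $p$, lies in the range of $\operatorname{col}(G_p^\nu)$. We can then choose $w$ to represent it exactly. ∎

### 4.3 Destabilizing switching signals

**Proposition 4.6.** *There is $c>0$, depending only on the plant and $\bar T$, with the following property. Suppose that*
$$0<\eta\le1,\qquad\rho_k(T)>1+2\eta,\qquad\tau\le c\eta T^d.$$
*Suppose further that either $k=\nu$, or $k<\nu$ and $M\le c\eta T^d\tau^{-k-1}$. Then, for every coder-controller and every $x(0)\ne0$, some signal with dwell time $\tau$ produces an unbounded trajectory. For $k=\nu$, this includes the unquantized case.*

*Proof.* Take $V$ from Lemma 4.4 with $\gamma=1+2\eta$. For small $c$ we have $\tau\le T/3$.

Call a sampling time $jT$ *free* if there is no switch in $(jT-\tau,jT]$. Time $0$ is free. It suffices to show that, from every free time, we can reach a later free time while multiplying $V(x)$ by at least $1+\eta$.

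Relabel the free time as $0$, and put $v:=V(x)>0$. The current symbol has already been sent, so the input $u$ on $[0,T]$ is fixed. If some signal in $\mathcal F$ gives $V(x(T))>(1+\eta)v$, we use that signal.

Otherwise, $V\le(1+\eta)v$ on $\operatorname{conv}\mathcal O$, and $S\le3v$. Lemma 4.5 yields
$$(1+2\eta)v\le(\mathcal B_kV)(x)\le(1+\eta)v+C\kappa\big(3\tau v+\tau^{k+1}H\big).$$
For small $c$ we have $3C\kappa\tau\le\eta/2$. If $k=\nu$, the term containing $H$ is absent, and this is a contradiction. If $k<\nu$, we obtain
$$H\ge c_1\eta T^d\tau^{-k-1}v, \tag{16}$$
where $c_1>0$ does not depend on $c$.

Choose $q$ attaining $H$. By continuity, there are $t_0,\dots,t_M\in[T',T]$ with
$$\|y_q(t_i)-y_q(T')\|=iH/M.$$
Consider the $M+1$ signals that switch once, to $q$, at these times. Two of them produce the same symbol at time $T$, and hence the same input on $[T,2T]$. Their states at time $T$ are at least $H/M$ apart.

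Keep both signals in mode $q$ through time $2T$, which is then free. One of them satisfies
$$V(x(2T))\ge\|x(2T)\|\ge\frac{e^{-\Lambda\bar T}H}{2M}\ge2v,$$
provided that $c\le c_1e^{-\Lambda\bar T}/4$. We use that signal. ∎

*Proof of Theorem 4.1.* Theorem 3.1 gives (a) and the upper bound in (b). Proposition 4.6, with $k-1$ in place of $k$, gives the lower bound in (b). Its case $k=\nu$ gives (c). ∎

The same argument shows that both the shaped input and the strict dwell time are needed. Recall from [14] that $\sigma$ has *average dwell time $\tau$ with chatter bound $N_0$* if every interval $(s,t]$ contains at most $N_0+(t-s)/\tau$ switches.

**Corollary 4.7.** *Let Assumption 2.2 hold, and fix $T$ with $\rho_0(T)>1$. For all small $\tau$, the following statements hold, even in the unquantized case.*

- *(a) No controller whose input is constant on each sampling interval stabilizes the signals with dwell time $\tau$.*
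- *(b) No controller stabilizes the signals with average dwell time $\tau$ and chatter bound two.*

*Proof.* We follow the proof of Proposition 4.6 with $k=0$.

(a) For constant $u$, (11) gives $T\|u\|\le CS$, and hence $H\le CS$. When $S\le3v$ and $\tau$ is small, this contradicts (16). A signal in $\mathcal F$ therefore multiplies $V$ by more than $1+\eta$ in every period.

(b) Apply the argument with $2\tau$ in place of $\tau$ at every sampling time, whether free or not. If no signal in $\mathcal F$ increases $V$ enough, then (16) holds. Some $y_q(t)$ then has norm at least $H/2\ge2v$, and we use the corresponding signal.

Within each interval $(jT,(j+1)T]$, the switches so chosen are at least $2\tau$ apart. An interval $(s,t]$ meets at most $2+(t-s)/T$ of these intervals. It therefore contains at most
$$2+\frac{t-s}{T}+\frac{t-s}{2\tau}\le2+\frac{t-s}{\tau}$$
switches. ∎

**Remark 4.8.** The large transients in Section 3 are unavoidable. Suppose that $\rho_{k-1}(T)>1$ and $\tau$ is small. Against a stabilizing controller, signals in $\mathcal F$ cannot multiply $V$ by $1+\eta$ forever. Hence (16), with $k-1$ in place of $k$, holds at some sampling time. For fixed $T$, some trajectory then satisfies $\|x((j+1)T)\|\ge c\tau^{-k}\|x(jT)\|>0$.

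## 5. Minimization over the Sampling Period

Define
$$\lambda_0:=\inf_{T>0}\frac{\ln\rho_0(T)}{T},\qquad\chi(\alpha):=\inf\Big\{\frac kT:\ k\in\mathbb Z_+,\ T>0,\ \rho_k(T)<e^{\alpha T}\Big\},$$
where $\inf\emptyset=\infty$. The function $\chi$ is non-increasing, and we denote its right limit by $\chi(\alpha+)$.

If $\lambda_0<0$ and Assumption 2.1 holds, then $R(\tau)$ is bounded by Theorem 3.1. We treat the case $\lambda_0>0$, in which arbitrary switching forces exponential growth at a rate bounded away from zero over all sampling periods.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\lambda_0>0$. Then*
$$0<\chi(0+)\le\liminf_{\tau\to0}\frac{R(\tau)}{\log_2(1/\tau)}\le\limsup_{\tau\to0}\frac{R(\tau)}{\log_2(1/\tau)}\le\chi(0). \tag{17}$$
*If the modes are jointly controllable, then $\chi(0)\le(Nn-1)\Lambda/\ln2$, and hence*
$$R(\tau)=\Theta\big(\log(1/\tau)\big).$$

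**Remark 5.2.**

**(1)** By Remark 2.4(3), the two constants in (17) for the plant $(A_p-\alpha I,B_p)$ are $\chi(\alpha+)$ and $\chi(\alpha)$. A monotone function has at most countably many jumps. Thus, for all but countably many $\alpha<\lambda_0$, the ratio $R(\tau)/\log_2(1/\tau)$ for the shifted plant converges to $\chi(\alpha)$.

**(2)** The lower bound concerns a fixed alphabet, that is, the peak rate. It makes no claim about the time-averaged rate of variable alphabets, which [7] also permits. The upper bound applies to both notions.

We first exclude long sampling periods.

**Lemma 5.3.** *Let Assumption 2.2 hold, and suppose that $\lambda_0>0$. There are $c,\beta,\tau_1>0$, depending only on the plant, such that the following statements hold for $\tau\le\tau_1$.*

- *(a) $M(\tau,T)\ge2$ for every $T$.*
- *(b) For $T\ge3$ and all $x,u,p_0$, the set $\mathcal O$ has diameter at least $ce^{\beta T}\|x\|$.*

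*Proof.* Taking $u=0$ and $w=0$ in (3) gives
$$\sup_\sigma\|\Phi_\sigma(t,0)\|\ge\rho_0(t)\ge e^{\lambda_0t}.$$
Let $c_0$ be the constant of Lemma 4.3 for $t=1$. Choose a transition matrix $\Phi$ with $\|\Phi\|\ge2/c_0$, and a unit vector $\xi$ with $\|\Phi y\|\ge\|\Phi\||\xi^\top y|$ for all $y$.

Follow each signal in $\Sigma_1$ by the signal that generates $\Phi$. This gives finitely many blocks of a common length $t_1$. For every vector, the transition matrix of some block at least doubles its norm. Let $\tau_1\le1$ be a positive lower bound on the lengths of the constancy intervals of these blocks.

With one symbol, the input does not depend on the initial state. Suitable blocks then make the difference of two trajectories unbounded. This proves (a).

For (b), let $x\ne0$. Lemma 4.2 provides $q$ and $t\in(0,1]$ with $\|x_q(t)-x_{p_0}(t)\|\ge c\|x\|$. Switching to $q$ at time $t$, or just after time $0$, gives two states at time $2$ that are at least $c\|x\|$ apart. Append to both signals the same $\lfloor(T-3)/t_1\rfloor$ blocks, each chosen to double the difference, and then hold the last mode. The remaining time lies between $1$ and $1+t_1$. Both signals belong to $\mathcal F$, and their final states are at least $c2^{T/t_1}\|x\|$ apart. ∎

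*Proof of Theorem 5.1.* The upper bound in (17) follows from Theorem 3.1, and the bound on $\chi(0)$ follows from (4).

With the constants of Lemma 5.3, choose $\bar T\ge3$ such that
$$\tfrac c2e^{\beta T}\ge\max\{2,e^{\beta T/2}\}\qquad(T\ge\bar T).$$
For such $T$ and $\tau\le\tau_1$, signals in $\mathcal F$ make the samples grow geometrically, so $M(\tau,T)=\infty$. Remark 2.4(1), applied to the Euclidean norm, also gives $\rho_k(T)\ge e^{\beta T/2}$ for these $T$ and every $k$.

If $0<\alpha<\min\{\lambda_0,\beta/2\}$, every pair $(k,T)$ in the definition of $\chi(\alpha)$ therefore has $k\ge1$ and $T<\bar T$. Hence $\chi(0+)\ge1/\bar T>0$.

Now fix $0<b<\chi(0+)$, and choose $0<\alpha\le2/\bar T$ with $b<\chi(\alpha)$. Then
$$\rho_k(T)\ge e^{\alpha T}>1+\alpha T\qquad\text{whenever }k\le bT.$$
Put $\ell:=\log_2(1/\tau)$. If $T\le1/(b\ell)$, Lemma 5.3(a) shows that the bit rate is at least $b\ell$.

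It remains to consider $1/(b\ell)<T\le\bar T$. Set $\eta:=\alpha T/2$ and $k:=\min\{\lfloor bT\rfloor,\nu\}$. Uniformly over these $T$, we have $\eta T^d\ge c\ell^{-d-1}$. Since $\tau=2^{-\ell}$, Proposition 4.6 applies for all small $\tau$. If $k=\nu$, stabilization is impossible. Otherwise $k+1>bT$, and
$$\frac{\log_2M(\tau,T)}{T}\ge\frac{(k+1)\ell-C\log\ell}{T}\ge b(\ell-C\log\ell).$$
Thus $\liminf R(\tau)/\ell\ge b$. Letting $b$ increase to $\chi(0+)$ completes the proof. ∎

## 6. Numerical Examples

We use the following test. Suppose that a probability vector $(\pi_p)$, a real vector $\xi\ne0$, and a real number $\lambda$ satisfy
$$\xi^\top\sum_p\pi_pA_p=\lambda\xi^\top,\qquad\xi^\top\sum_p\pi_pG_p^k=0. \tag{18}$$
Then $\rho_k(T)\ge e^{\lambda T}$. Indeed, for fixed $u$, increasingly fast periodic switching with time fractions $\pi_p$ makes $\xi^\top\phi(T;x,u,\sigma)$ converge to $e^{\lambda T}\xi^\top x$. The $\pi$-average of $\xi^\top G_p^kw$ is zero. Hence Remark 2.4(1) applies to $W(x)=|\xi^\top x|$.

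### 6.1 The plant of Wakaiki and Yamamoto

The example in [6] has $T=0.025$ and
$$A_1=\frac16\begin{bmatrix}1&-2\\-3&2\end{bmatrix},\quad B_1=\frac16\begin{bmatrix}-4\\3\end{bmatrix},\quad A_2=\begin{bmatrix}1&-5\\1&2\end{bmatrix},\quad B_2=\begin{bmatrix}1\\-1\end{bmatrix}.$$
Both modes are controllable. The eigenvalues of $A_1$ are $2/3$ and $-1/6$, while those of $A_2$ are not real. This gives joint controllability and Assumption 2.2(a). Part (b) holds because $B_1\ne B_2$.

The solutions of $A_1x+B_1u=A_2x+B_2u$ are the multiples of $x=(152,135)^\top$, $u=302$. The common value $(-221,120)^\top$ is not parallel to $x$, so (c) holds.

We compute
$$G_1^2=\begin{bmatrix}-2/3&-5/18&-23/108\\1/2&1/2&11/36\end{bmatrix},\qquad G_2^2=\begin{bmatrix}1&6&11\\-1&-1&4\end{bmatrix}.$$
Condition (18) holds for $k=1$ with $\pi=(2/3,1/3)$, $\xi=(0,1)^\top$, and $\lambda=8/9$. Thus $\rho_0(T)\ge\rho_1(T)\ge e^{8T/9}$ for every $T$.

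Next we bound $\rho_2(0.025)$. The matrix $\operatorname{col}(G_p^2)$ has rank three, and $a^\top G_1^2+b^\top G_2^2=0$ for
$$a=(7470,13110)^\top,\qquad b=(-581,994)^\top.$$
Let $v=(2,-1)^\top$. For every $x$, we can therefore choose $w$ such that
$$x+G_1^2w=sv,\qquad x+G_2^2w=-sv,\qquad s=\frac{(a+b)^\top x}{3986}.$$

Use the coordinates $\zeta_1=3x_1+6x_2$ and $\zeta_2=x_1/2$, and the norm $V=\max\{|\zeta_1|,|\zeta_2|\}$. In these coordinates $v=(0,1)^\top$, and the two state matrices become
$$\begin{bmatrix}1/6&-6\\-1/36&1/3\end{bmatrix},\qquad\begin{bmatrix}-1/2&21\\-5/12&7/2\end{bmatrix}.$$
Let $V(x)\le1$ and $u=0$. Then $|s|\le0.68$, and the free motion satisfies $V\le e^{21.5T}<1.72$. Over one period, $\zeta_1$ changes by at most $e^{21.5T}-1<0.72$, and $\zeta_2$ changes by at most $4\cdot1.72\,T<0.18$.

The state after the jump is $\pm sv+(\Phi_\sigma(T,0)-I)x$. Hence $\rho_2(0.025)\le0.86$, and Theorems 4.1 and 5.1 give
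$$M(\tau,0.025)=\Theta(\tau^{-2}),\qquad R(\tau)=\Theta\big(\log(1/\tau)\big).$$
At this sampling period, the minimum number of bits per sample is thus $2\log_2(1/\tau)+O(1)$. By Corollary 4.7, a zero-order hold fails for small $\tau$ even with exact measurements.

### 6.2 Scalar plants

Every positive integer occurs as an exponent. Consider $\dot x=a_\sigma x+b_\sigma u$ with $0<a_1<\dots<a_N$ and $b_p\ne0$, where the points $(a_p,b_p)$ are not collinear. Assumptions 2.1 and 2.2 then hold. Suppose that the sequence $b_1,\dots,b_N$ has exactly $k\ge1$ sign changes.

There is a polynomial $f$ of degree $k$ with $0<b_pf(a_p)<1$ for all $p$. Taking $w$ to be $-x$ times its coefficient vector gives
$$\rho_k(T)\le\max_p\big(1-b_pf(a_p)\big)+e^{a_NT}-1,$$
which is less than one for small $T$.

Conversely, select $k+1$ modes whose $b_p$ alternate in sign. Give them weights $\pi_p$ proportional to $1/|b_p\prod_{q\ne p}(a_p-a_q)|$, where the product runs over the selected modes. For every polynomial $f$, the sum $\sum_p\pi_pb_pf(a_p)$ is then a fixed multiple of the $k$th divided difference of $f$. It vanishes when $\deg f<k$. By (18), $\rho_{k-1}(T)\ge e^{a_1T}>1$.

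Hence $M(\tau,T)=\Theta(\tau^{-k})$ for every sufficiently small fixed $T$.

## 7. Concluding Remarks

For jointly controllable modes, one sampling period serves every positive dwell time. For nondegenerate plants outside the borderline cases, the cost of faster switching is an integer power of $1/\tau$ in the alphabet size. When $\lambda_0>0$, the minimum fixed-alphabet bit rate of such plants is logarithmic in $1/\tau$.

We have not treated the borderline cases $\rho_k(T)=1$ and $\lambda_0=0$, or lower bounds for plants that violate Assumption 2.2, such as those with a common input matrix. The controller also relies on exact plant matrices and on pulses that grow as $\tau\to0$. The corresponding limits under input constraints or model uncertainty are not addressed here.

## Appendix A. Consequences of Nondegeneracy

### A.1 Proof of Lemma 4.2

Set $\Delta_A:=\operatorname{col}(A_q-A_{p_0})$ and $\Delta_B:=\operatorname{col}(B_q-B_{p_0})$. By Assumption 2.2(b), $\Delta_B$ has a left inverse $L$. Define
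$$F:=-L\Delta_A,\qquad\hat A:=A_{p_0}+B_{p_0}F,\qquad\hat C:=\Delta_A+\Delta_BF.$$
If $\hat Av=sv$ and $\hat Cv=0$, then $A_qv+B_qFv=sv$ for all $q$. Assumption 2.2(c) gives $v=0$, so $(\hat C,\hat A)$ is observable.

Let $e_q:=x_q-x_{p_0}$, and put
$$z(s):=\int_0^sx_{p_0},\qquad f(s):=\operatorname{col}\Big(e_q(s)-A_q\int_0^se_q\Big).$$
Then $\|f(s)\|\le CE(t)$ for $s\le t$. Integrating the equations for the $e_q$ gives $f=\Delta_Az+\Delta_BU$. Consequently,
$$U=Fz+Lf,\qquad\dot z=x+\hat Az+B_{p_0}Lf,\qquad\hat Cz=(I-\Delta_BL)f.$$
The middle equation yields
$$z(s)=\int_0^se^{\hat Ar}x\,dr+O(E(t))\qquad(s\le t).$$
This bounds $z$, $U$, $x_{p_0}=\dot z$, and $x_q=x_{p_0}+e_q$ by $C(\|x\|+E(t))$, which proves the first inequality.

The last of the three equations now shows that
$$g(s):=\sum_{j\ge0}\hat C\hat A^jx\,\frac{s^{j+1}}{(j+1)!}$$
satisfies $\|g(s)\|\le CE(t)$ on $[0,t]$. By observability, one of its first $n$ coefficients has norm at least $c\|x\|$.

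Rescale $[0,t]$ to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $n$. For $t\le1$, this gives
$$\max_{[0,t]}\|g\|\ge(ct^n-Ct^{n+1})\|x\|.$$
The second inequality follows for small $t$. Since $E$ is non-decreasing, it extends to all $t\le\bar T$ with a smaller constant. ∎

### A.2 Proof of Lemma 4.3

We use three standard facts about finite-dimensional complex algebras [15]. The radical is nilpotent and is preserved by automorphisms. Every derivation of a semisimple algebra is inner. An irreducible unital subalgebra of $\mathbb C^{n\times n}$ is the whole algebra (Burnside's theorem).

We first show that the matrices $\Phi_\sigma(1,0)$ span $\mathbb R^{n\times n}$. Suppose that a linear functional vanishes on all of them. By analyticity, it vanishes on every product
$$e^{A_{p_r}s_r}\cdots e^{A_{p_1}s_1}$$
whose real durations $s_i$, possibly negative, sum to one. Let $\mathcal A$ be the complex span of such products whose durations sum to zero. The complex extension of the functional vanishes on $e^{A_1}\mathcal A$, so it suffices to prove that $\mathcal A=\mathbb C^{n\times n}$.

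The set $\mathcal A$ is a unital algebra, invariant under conjugation by $e^{A_1t}$. Differentiating $e^{-A_1t}e^{A_pt}$ at $t=0$ shows that $A_p-A_1\in\mathcal A$.

Let $J$ be the radical of $\mathcal A$. The subspace $J\mathbb C^n$ is invariant under $\mathcal A$ and under $e^{A_1t}$, and hence under every $A_p$. It is proper because $J$ is nilpotent. By Assumption 2.2(a), $J=0$.

The derivation $X\mapsto A_1X-XA_1$ of $\mathcal A$ is therefore inner. Thus there is $X_0\in\mathcal A$ such that $A_1-X_0$ commutes with $\mathcal A$. It then commutes with every
$$A_p=(A_1-X_0)+X_0+(A_p-A_1),$$
so it is a scalar matrix by Schur's lemma. All the $A_p$ consequently belong to $\mathcal A$, and Burnside's theorem gives $\mathcal A=\mathbb C^{n\times n}$.

Choose $n^2$ signals on $[0,1]$ whose transition matrices form a basis, and rescale them to $[0,t]$. Arrange the vectorized transition matrices as the columns of a square matrix $\Psi(t)$. Its determinant is analytic in $t$ and nonzero at $t=1$. Hence $|\det\Psi(t)|\ge ct^{d_0}$ on some interval $(0,t_*]$, for some $d_0\in\mathbb Z_+$.

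The entries of $\Psi(t)$ are bounded there, so its smallest singular value is also at least $ct^{d_0}$. The functional $X\mapsto\xi^\top Xy$ has Frobenius norm $\|\xi\|\|y\|$, and the lemma follows for $t\le t_*$. For $t_*<t\le\bar T$, precede the signals for $t_*$ by a constant mode. ∎

### A.3 Genericity

Suppose that $m<(N-1)n$. By Burnside's theorem, Assumption 2.2(a) is a rank condition on finitely many products of the $A_p$. It holds when $A_1$ is diagonal with distinct entries and $A_2$ has no zero entry.

Conditions (b) and (c) together say that $\Delta_B$ is injective and $(\hat C,\hat A)$ is observable. If $L$ is the pseudoinverse of $\Delta_B$, these are rank conditions on matrices that depend rationally on the plant. To satisfy them, take $p_0=1$, $B_1=0$, an injective $\Delta_B$, and $\Delta_A=yh^\top$. Here $(h^\top,A_1)$ is observable, and $y$ is a vector with zero first block that lies outside the range of $\Delta_B$. Such a vector exists because $m<(N-1)n$.

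Each of these rank conditions holds for some plant. Assumption 2.2 therefore holds outside a proper algebraic subset of all plants.
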